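# Optimization over mixed equilibrium and fixed point sets without strong convexity: a sharp step-size threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed equilibrium problem; Convex optimization; Hybrid iterative scheme; Nonexpansive mapping; Weak convergence

**Abstract.** We study the hybrid scheme of Yao, Noor, Zainab and Liou in Hilbert spaces when the objective is smooth, convex and coercive, but need not be strongly convex. The resolvent is assumed firmly nonexpansive, and the parameters satisfy a monotonicity and a regularity condition. No constraint qualification or error bound is imposed. We prove that the scheme converges weakly to the solution of every uniquely solvable problem of this class if and only if its step sizes satisfy $\sqrt n\,\alpha_n\to\infty$. In particular, the customary square-summable steps fail. If the only constraint is a convex minimization problem, treated by proximal steps, the exact condition is $n\alpha_n\to\infty$. For constant relaxation and steps proportional to $n^{-a}$, $0<a<1/2$, the worst-case objective excess of the last iterate has exact order $n^{a-1/2}$.

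## 1. Introduction

An equilibrium problem in the sense of Blum and Oettli [1] often has many solutions, and so does a fixed point problem for nonexpansive mappings. Hybrid methods look for the best solution by adding to a fixed point iteration a gradient step of vanishing length $\alpha_n$. For strongly convex objectives, see [2,3] for convergence theorems and [4,5] for quantitative versions.

Let $H$ be a real Hilbert space, $\varphi:H\to\mathbb R$ a lower semicontinuous convex function, and $\Theta:H\times H\to\mathbb R$ a monotone bifunction vanishing on the diagonal. Write $\Omega$ for the set of solutions $x$ of the mixed equilibrium problem

$$\text{MEP:}\qquad \Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H.$$

Given nonexpansive mappings $T_1,T_2,\dots$ on $H$ with fixed point sets $F(T_i)$, put $\Gamma=\Omega\cap\bigcap_iF(T_i)$. Yao, Noor, Zainab and Liou [6], building on Ceng and Yao [7], proposed a hybrid scheme for

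$$\text{OP:}\qquad \min_{x\in\Gamma}\ g(x):=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).$$

Here $A$ is strongly positive with coefficient $\bar\gamma$, and $h'=\gamma f$ for a contraction $f$ with coefficient $\alpha$. Their only conditions on the steps are $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their argument rests on the inequality $\gamma\alpha<1+\mu\bar\gamma$, which makes $g$ strongly convex. (The bound is printed in [6] as $(1+\mu)\bar\gamma$. The two agree when $\bar\gamma=1$, as in all our examples.)

We treat the limiting case $\gamma\alpha=1+\mu\bar\gamma$. It contains every convex objective with a Lipschitz gradient: take $A=I$, $u=0$, $\mu$ large and $\gamma f=(1+\mu)I-g'$.

The closest earlier results for such objectives concern related schemes and are of three kinds.

- In finite dimensions, Ogura and Yamada [8], Cabot [9] and Solodov [10] proved under boundedness assumptions that the distance to the solution set tends to zero. Rates for minimization constraints are given in [11].
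- In Hilbert spaces, weak convergence has been obtained from summability conditions or error bounds that tie the steps to the geometry of the constraint [12–14].
- For general nonexpansive constraints, Moudafi [15] and Yao and Liou [16] assume that $\|x_{n+1}-x_n\|$ is negligible compared with the step. This is a hypothesis on the unknown trajectory.

We determine which steps work for all constraints. For smooth, convex, coercive objectives, under assumptions (A1)–(A3) and (P1)–(P2) of Section 2, the answer is as follows.

| Constraint | Exact condition for weak convergence to the solution of every uniquely solvable problem | Steps $n^{-a}$ |
|---|---|---|
| Equilibrium and fixed point problems | $\sqrt n\,\alpha_n\to\infty$ | $0<a<1/2$ |
| One convex minimization problem, with proximal steps | $n\alpha_n\to\infty$ | $0<a<1$ |

Without uniqueness, the same conditions make every weak cluster point optimal. The first condition also implies the trajectory hypothesis used in [15,16]. For $1/2\le a<1$ the scheme fails already for a linear equilibrium problem whose solution set is a line. To our knowledge, the threshold $n^{-1/2}$ has not been observed before.

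Our main estimate extends the classical $O(n^{-1/2})$ residual bound for the Krasnoselskii–Mann iteration [17,18] to slowly varying mappings in Hilbert spaces. Our main counterexample uses the known connection between that iteration, the shift operator and sums of Bernoulli variables; see [18].

## 2. Preliminaries

For a differentiable strongly convex function $K$ and $r>0$, let $S_r x$ be the set of $y\in H$ such that

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in H.$$

We call the data *admissible* if the following conditions hold.

**(A1)** $S_r:H\to H$ is single-valued and firmly nonexpansive, $F(S_r)=\Omega$, and $\Gamma\ne\emptyset$.

**(A2)** $A$ is bounded and self-adjoint, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$, $\mu\ge0$, $h'=\gamma f$ for an $\alpha$-contraction $f$, and $0<\gamma\alpha\le1+\mu\bar\gamma$.

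**(A3)** $g(x)\to\infty$ as $\|x\|\to\infty$.

Firm nonexpansiveness is also assumed in [6]. We do not require $K'$ to be weak-to-strong continuous, since together with strong convexity this forces $\dim H<\infty$. The data are *of minimization type* if, in addition, $\Theta=0$, $K=\frac12\|\cdot\|^2$ and $T_i=I$ for all $i$.

Put
$$\bar A=I+\mu A,\qquad \sigma=1+\mu\bar\gamma,\qquad A_0=\bar A-\sigma I\ge0,\qquad \varepsilon_*=1/\|\bar A\|.$$
The function $g(x)-\frac12\langle A_0x,x\rangle$ has the monotone gradient $\sigma x-u-\gamma f(x)$, so it is convex. Hence $g$ is convex, and by (A3) it attains its minimum $g^*$ on $\Gamma$.

For parameters $\alpha_n,\beta_n\in(0,1)$, $n\ge1$, write
$$\theta_n=1-\beta_n,\qquad \varepsilon_n=\alpha_n/\theta_n,\qquad \delta_n=\varepsilon_n-\varepsilon_{n+1}.$$
We use two conditions.

**(P1)** $\kappa\le\beta_n\le1-\kappa$ for some $\kappa>0$; the sequence $\{\varepsilon_n\}$ is nonincreasing, $\varepsilon_1\le1/4$, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$.

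**(P2)** $\varepsilon_n/\varepsilon_m\to1$ whenever $n,m\to\infty$ and $n/m\to1$.

Note that $\kappa\varepsilon_n\le\alpha_n\le\varepsilon_n$. The bound on $\varepsilon_1$ can be arranged by discarding finitely many terms. Every regularly varying sequence satisfies (P2).

**Lemma 2.1.** (See [19].)

(i) *If $T$ is nonexpansive, then $I-T$ is monotone, and $\langle x-Tx,x-p\rangle\ge\frac12\|x-Tx\|^2$ for $p\in F(T)$. If $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $w\in F(T)$.*

(ii) *If $\psi$ is convex and $\psi'$ is $L$-Lipschitz, then $I-\frac2L\psi'$ is nonexpansive, the conjugate $\psi^*$ is $\frac1L$-strongly convex, and $\psi(y)\le\psi(x)+\langle\psi'(x),y-x\rangle+\frac L2\|y-x\|^2$.*

(iii) *The Moreau envelope of a proper lower semicontinuous convex function $\varphi$ is convex and has the nonexpansive gradient $I-\operatorname{prox}_\varphi$. In particular, $\frac12\operatorname{dist}(\cdot,C)^2$ has gradient $I-P_C$ for every nonempty closed convex set $C$.*

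**Lemma 2.2.** *Assume (A2). Let $Q$ be nonexpansive with $Qp=p$, and let $0\le\varepsilon\le\varepsilon_*$. Put $Gx=\bar AQx-u-\gamma f(x)$ and $V=Q-\varepsilon G$. Then, for all $x,y\in H$,*
$$\|Vx-Vy\|^2\le\|x-y\|^2-\varepsilon(\varepsilon_*-\varepsilon)\|Gx-Gy\|^2, \tag{1}$$
$$\varepsilon\,(g(x)-g(p))\le\langle x-Vx,x-p\rangle. \tag{2}$$

**Proof.** Since $\|I-\varepsilon_*\bar A\|\le1-\varepsilon_*\sigma$ and $\gamma\alpha\le\sigma$, the mapping $V_*=Q-\varepsilon_*G$ is nonexpansive. We have $V=(1-t)Q+tV_*$ with $t=\varepsilon/\varepsilon_*$. The identity for the squared norm of a convex combination gives (1).

Let $d=x-Qx$ and $e=x-p$. Then $Gx=g'(x)-\bar Ad$, and hence
$$x-Vx=(1-\varepsilon\sigma)d+\varepsilon g'(x)-\varepsilon A_0d.$$
Moreover $\langle d,e\rangle\ge\frac12\|d\|^2$, and
$$\langle g'(x),e\rangle\ge g(x)-g(p)+\tfrac12\langle A_0e,e\rangle,\qquad \langle A_0d,e\rangle\le\tfrac12\langle A_0d,d\rangle+\tfrac12\langle A_0e,e\rangle .$$
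Therefore
$$\langle x-Vx,e\rangle\ge\varepsilon(g(x)-g(p))+\tfrac12\langle(I-\varepsilon\bar A)d,d\rangle ,$$
and the last term is nonnegative. $\square$

The next lemma is a discrete interpolation inequality of Landau–Kolmogorov type. It bounds a residual without comparing the iterates with fixed points of the varying mappings.

**Lemma 2.3.** *Let $x_{k+1}=x_k-\theta_kz_k$ with $\theta_k\ge\kappa$ for $n\le k\le m$, and let $\|x_k-p\|\le R$ for $n\le k\le m+1$. Suppose that $C_1\ge1$, $E\ge0$ and*
$$\|z_j\|^2+\sum_{k=i}^{j-1}\|z_{k+1}-z_k\|^2\le C_1\|z_i\|^2+E,\qquad n\le i\le j\le m. \tag{3}$$
*Then $\|z_m\|\le\sqrt{2E}+C_2R/\sqrt{m-n+1}$, where $C_2$ depends only on $C_1$ and $\kappa$.*

**Proof.** We may assume $\|z_m\|^2>2E$. Taking $j=m$ in (3) gives $E\le C_1\|z_i\|^2$ for every $i$. So the right side of (3) is at most $B^2\|z_i\|^2$, where $B=\sqrt{2C_1}$.

With $N=j-i+1$, summation by parts and the Cauchy–Schwarz inequality give
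$$\begin{aligned}\sum_{k=i}^j\theta_k\|z_k\|^2&=\langle z_i,x_i-p\rangle-\langle z_j,x_{j+1}-p\rangle+\sum_{k=i}^{j-1}\langle z_{k+1}-z_k,x_{k+1}-p\rangle\\&\le2RB\sqrt N\,\|z_i\|.\end{aligned}$$
The left side is at least $\kappa N\|z_j\|^2/B^2$. Thus, with $C_3=2B^3/\kappa$,
$$\|z_j\|^2\le C_3R\,\|z_i\|/\sqrt{j-i+1}.$$
Let $U$ be the maximum of $\sqrt{j-n+1}\,\|z_j\|$ over $n\le j\le m$. Choose $j$ attaining it and put $i=\lfloor(n+j)/2\rfloor$. Both $i-n+1$ and $j-i+1$ are at least $(j-n+1)/2$. Hence $U^2\le2C_3RU$, and so $U\le2C_3R$. $\square$

## 3. Iterative scheme and weak convergence

Fix numbers $0<\lambda_i\le b<1$. The $W$-mappings of Shimoji and Takahashi [20] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
They are nonexpansive and converge pointwise to a mapping $W$ with $F(W)=\bigcap_iF(T_i)$, whenever this intersection is nonempty [20].

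**Lemma 3.1.** *Assume (A1), and put $Q_n=W_nS_r$ and $Q=WS_r$. Then $F(Q)=\Gamma$. For $p\in\Gamma$ we have $Q_np=p$ and $\|Q_{n+1}x-Q_nx\|\le2b^{n+1}\|x-p\|$.*

**Proof.** Clearly $Q_np=p$. The estimate follows from $\|W_{n+1}y-W_ny\|\le\lambda_1\cdots\lambda_{n+1}\|T_{n+1}y-y\|$. If $Qx=x$, then
$$\|x-p\|^2\le\|S_rx-p\|^2\le\|x-p\|^2-\|x-S_rx\|^2.$$
Thus $S_rx=x$, and then $Wx=x$. $\square$

The scheme of [6] is the following.

**Algorithm 3.1.** Choose $x_1\in H$ and, for $n\ge1$, set
$$x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)W_nS_rx_n. \tag{4}$$

With $G_nx=\bar AQ_nx-u-\gamma f(x)$ and $V_n=Q_n-\varepsilon_nG_n$, this reads
$$x_{n+1}=x_n-\theta_nz_n,\qquad z_n=x_n-V_nx_n .$$

**Theorem 3.1.** *Let the data be admissible. Assume (P1), (P2) and $\sqrt n\,\alpha_n\to\infty$. Then the sequence (4) is bounded,*
$$\|x_{n+1}-x_n\|=o(\alpha_n),\qquad g(x_n)\to g^*,$$
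*and all its weak cluster points solve OP. If OP has a unique solution, then $\{x_n\}$ converges weakly to it.*

**Proof.** Fix a solution $p$. We consider only indices so large that $\varepsilon_n\le\varepsilon_*/2$. The letter $C$ denotes constants independent of the indices.

**Step 1.** *The sequence is bounded.* This step uses only (P1) among the parameter conditions.

The mapping $\Phi_n=\beta_nI+\theta_nV_n$ is nonexpansive by (1), and $x_{n+1}=\Phi_nx_n$. Choose $R_1$ such that $g(x)\ge g^*+1$ whenever $\|x-p\|\ge R_1$.

Let $\|x-p\|\le R_1+1$ and $d=x-Q_nx$. Since $\Phi_nx=x-\theta_nd-\alpha_n(g'(x)-\bar Ad)$, Lemma 2.1(i) gives
$$\begin{aligned}\|\Phi_nx-p\|^2&\le\|x-p\|^2-\kappa^2\|d\|^2-2\alpha_n\langle g'(x),x-p\rangle+C\alpha_n\|d\|+C\alpha_n^2\\&\le\|x-p\|^2-2\alpha_n(g(x)-g^*)+C\alpha_n^2.\end{aligned}$$
If $\|x-p\|\ge R_1$, this is at most $\|x-p\|^2$ for large $n$. If $\|x-p\|\le R_1$, then $\|\Phi_nx-p\|\le R_1+\alpha_n\|g'(p)\|$.

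So for all large $n$ the mapping $\Phi_n$ leaves the ball of radius $R_1+1$ about $p$ invariant. An orbit started in that ball at a late time stays there, and its distance from $x_n$ does not increase. Hence $\|x_n-p\|\le R$ for some $R$.

**Step 2.** *An energy inequality for the residuals.* Put
$$\tilde z_{k+1}=x_{k+1}-V_kx_{k+1},\qquad \eta_k=z_{k+1}-\tilde z_{k+1},\qquad \Delta_k=\|G_kx_{k+1}-G_kx_k\|.$$
By Lemma 3.1,
$$\eta_k=-\delta_kG_{k+1}x_{k+1}+O(b^k). \tag{5}$$
We have $V_kx_k-V_kx_{k+1}=\theta_kz_k+(\tilde z_{k+1}-z_k)$. Therefore (1) yields
$$2\theta_k\langle z_k,\tilde z_{k+1}-z_k\rangle\le-\|\tilde z_{k+1}-z_k\|^2-\tfrac12\varepsilon_*\varepsilon_k\Delta_k^2 .$$
Since $1/\theta_k-1\ge\kappa$, it follows that
$$\|\tilde z_{k+1}\|^2\le\|z_k\|^2-\kappa\|\tilde z_{k+1}-z_k\|^2-\tfrac12\varepsilon_*\varepsilon_k\Delta_k^2. \tag{6}$$
Also,
$$\|z_{k+1}\|^2=\|\tilde z_{k+1}\|^2+2\langle\eta_k,z_{k+1}\rangle-\|\eta_k\|^2,\qquad \tfrac\kappa2\|z_{k+1}-z_k\|^2\le\kappa\|\tilde z_{k+1}-z_k\|^2+\|\eta_k\|^2.$$
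Adding these relations to (6) and summing, we obtain for $i\le j$
$$\|z_j\|^2+\frac\kappa2\sum_{k=i}^{j-1}\|z_{k+1}-z_k\|^2+\frac{\varepsilon_*}2\sum_{k=i}^{j-1}\varepsilon_k\Delta_k^2\le\|z_i\|^2+2\sum_{k=i}^{j-1}\langle\eta_k,z_{k+1}\rangle. \tag{7}$$

**Step 3.** *We have $\|z_m\|=o(\varepsilon_m)$.* For $n\le m$ let $S=\sum_{k=n}^{m-1}\|\eta_k\|$. By (5), $S\le C(\varepsilon_n-\varepsilon_m+b^n)$. By (6), $\|z_k\|\le\|z_i\|+S$ for $n\le i\le k\le m$.

On this range the right side of (7) is thus at most $2\|z_i\|^2+3S^2$. Lemma 2.3, with $C_1=4/\kappa$ and $E=6S^2/\kappa$, gives
$$\|z_m\|\le C\Big(\varepsilon_n-\varepsilon_m+b^n+\frac1{\sqrt{m-n+1}}\Big).$$
Fix $N\ge1$ and take $n=m-\lceil N/\varepsilon_m^2\rceil$. Since $m\varepsilon_m^2\to\infty$, we have $n/m\to1$ and $b^n=o(\varepsilon_m)$. By (P2), $\varepsilon_n-\varepsilon_m=o(\varepsilon_m)$. Hence
$$\limsup_{m\to\infty}\|z_m\|/\varepsilon_m\le C/\sqrt N.$$
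As $N$ is arbitrary, the claim follows. It implies $\|x_{n+1}-x_n\|=o(\alpha_n)$.

**Step 4.** *The weak cluster points are optimal.* We have
$$\|x_n-Qx_n\|\le\|z_n\|+C(\varepsilon_n+b^n),\qquad g(x_n)-g^*\le R\|z_n\|/\varepsilon_n, \tag{8}$$
the second inequality by (2). The first inequality and Lemma 2.1(i) place every weak cluster point in $\Gamma$. The second gives $\limsup g(x_n)\le g^*$.

Since $g$ is weakly lower semicontinuous, every weak cluster point solves OP. Every subsequence has such a cluster point, so also $\liminf g(x_n)\ge g^*$. Finally, a bounded sequence with a single weak cluster point converges weakly. $\square$

The potential $h$ plays no role in Steps 2 and 3. This gives a result for the hierarchical fixed point iteration of [15,16].

**Corollary 3.1.** *Let $T$ and $V$ be nonexpansive on $H$, with $F(T)\ne\emptyset$. Assume (P1), (P2) and $\sqrt n\,\varepsilon_n\to\infty$. Suppose that the sequence*
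$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\varepsilon_nVx_n+(1-\varepsilon_n)Tx_n\big)$$
*is bounded. Then $\|x_{n+1}-x_n\|=o(\varepsilon_n)$. Every weak cluster point $w$ belongs to $F(T)$ and satisfies $\langle w-Vw,q-w\rangle\ge0$ for all $q\in F(T)$.*

**Proof.** Inequality (1) and Steps 2 and 3 hold with $Q_n=T$, $G_n=T-V$ and $\varepsilon_*=1$. Hence
$$z_n=(1-\varepsilon_n)(x_n-Tx_n)+\varepsilon_n(x_n-Vx_n)=o(\varepsilon_n),$$
and $w\in F(T)$. For $q\in F(T)$, monotonicity gives $\langle q-Vq,x_n-q\rangle\le\langle z_n,x_n-q\rangle/\varepsilon_n\to0$. Thus $\langle q-Vq,q-w\rangle\ge0$. Replace $q$ by $w+t(q-w)$, divide by $t$ and let $t\downarrow0$. $\square$

For power steps, the terms $\Delta_k$ in (7) lead to a rate. Theorem 4.2 shows that its exponent is optimal.

**Theorem 3.2.** *Let the data be admissible. Let $\beta_n\equiv\beta\in(0,1)$ and $\alpha_n=\alpha_1n^{-a}$, where $0<a<1/2$ and $0<\alpha_1\le(1-\beta)/4$. Let $p$ solve OP, and let $R$ bound both $\|g'(p)\|$ and $\sup_n\|x_n-p\|$. Then*
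$$\|x_{n+1}-x_n\|\le Cn^{-1/2},\qquad\|x_n-WS_rx_n\|\le Cn^{-a},\qquad g(x_n)-g^*\le Cn^{a-1/2},$$
*where $C$ depends only on $a,\alpha_1,\beta,b,\|\bar A\|$ and $R$.*

**Proof.** Each $G_k$ is $2\|\bar A\|$-Lipschitz and $G_kp=g'(p)$. Hence the constants below have the stated dependence, and it suffices to consider large indices.

Put $v_k=\delta_kG_{k+1}x_{k+1}$. The sequence $\{\delta_k\}$ is now decreasing, so Lemma 3.1 gives
$$\|v_k-v_{k-1}\|\le\delta_k\Delta_k+C(\delta_{k-1}-\delta_k)+Cb^k.$$
By (5),
$$\langle\eta_k,z_{k+1}\rangle=(1-\beta)^{-1}\langle v_k,x_{k+2}-x_{k+1}\rangle+O(b^k).$$
Summing by parts, using $\|x_k-p\|\le R$, and then applying Young's inequality, we find
$$\begin{aligned}2\sum_{k=i}^{j-1}\langle\eta_k,z_{k+1}\rangle&\le C(\delta_i+b^i)+C\sum_{k=i}^{j-1}\delta_k\Delta_k\\&\le\frac{\varepsilon_*}2\sum_{k=i}^{j-1}\varepsilon_k\Delta_k^2+C\Big(\delta_i+b^i+\sum_{k\ge i}\frac{\delta_k^2}{\varepsilon_k}\Big).\end{aligned}$$
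The last bracket is $O(i^{-1-a})$. By (7), condition (3) holds with $E=Cn^{-1-a}$. Lemma 2.3 with $n=\lceil m/2\rceil$ gives $\|z_m\|\le Cm^{-1/2}$. The remaining estimates follow from (8). $\square$

For a minimization constraint, a standard energy argument for penalty methods (compare [9,11,12]) allows faster decay of the steps.

**Theorem 3.3.** *Let the data be admissible and of minimization type. Assume (P1), (P2) and $n\alpha_n\to\infty$. Then the sequence (4) is bounded, $g(x_n)\to g^*$, and all its weak cluster points solve OP.*

**Proof.** Boundedness is Step 1 above. We have $Q_n=S_r=I-\psi'$, where $\psi$ is the Moreau envelope of $r\varphi$, shifted to have minimum zero. Put
$$E_k=\psi(x_k)+\varepsilon_k(g(x_k)-g^*),\qquad q_k=\psi'(x_k)+\varepsilon_kg'(x_k).$$
Convexity gives $E_k\le R\|q_k\|$. Since $z_k=q_k-\varepsilon_k\bar A\psi'(x_k)$, we have $\|z_k-q_k\|\le C\varepsilon_k(\|q_k\|+\varepsilon_k)$.

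For large $k$ the gradient of $\psi+\varepsilon_kg$ is $(1/\theta_k)$-Lipschitz. Lemma 2.1(ii) then gives a constant $c_1>0$ such that
$$\begin{aligned}E_{k+1}&\le E_k-\tfrac{\theta_k}2\|q_k\|^2+\tfrac{\theta_k}2\|z_k-q_k\|^2+C\delta_k\\&\le E_k-c_1(E_k)_+^2+C(\varepsilon_k^4+\delta_k).\end{aligned}$$
With the last constant $C$, set $\hat E_k=E_k-C\sum_{j=n}^{k-1}(\varepsilon_j^4+\delta_j)$. Then $\hat E_{k+1}\le\hat E_k-c_1(\hat E_k)_+^2$. If $\hat E_m>0$, the earlier terms are positive and $1/\hat E_{k+1}\ge1/\hat E_k+c_1$. In every case, for large $n$ and $m>n$,
$$E_m\le\frac1{c_1(m-n)}+C\big((m-n)\varepsilon_n^4+\varepsilon_n-\varepsilon_m\big).$$
Take $n=m-\lceil N/\varepsilon_m\rceil$. Then $n/m\to1$, and (P2) gives $\limsup E_m/\varepsilon_m\le1/(c_1N)$ for every $N$.

Consequently $\limsup g(x_m)\le g^*$ and $\psi(x_m)\to0$. The zero set of $\psi$ is $\Gamma$, so weak lower semicontinuity finishes the proof as in Step 4. $\square$

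## 4. Necessity of the step-size conditions

Throughout this section (P1) is assumed. Let $g$ be any convex function with a $4$-Lipschitz gradient. Choose
$$A=I,\quad\mu=1,\quad u=0,\quad\gamma=4,\quad f=\tfrac14(2I-g'),\quad h=\|\cdot\|^2-g.$$
By Lemma 2.1(ii), $f$ is a $\frac12$-contraction, so (A2) holds. With $T_i=I$, $K=\frac12\|\cdot\|^2$ and $r=1$, scheme (4) becomes
$$x_{n+1}=(1-\pi_n)x_n+\pi_nS_1x_n-\alpha_ng'(x_n),\qquad\pi_n=\theta_n(1-2\varepsilon_n)\in[\kappa/2,1]. \tag{9}$$

We use two observations.

First, suppose $g'$ is $3$-Lipschitz and the iterates stay in the ball $\{\|x\|\le R\}$. Adding $\frac12(\|x\|-R)_+^2$ makes $g$ coercive, keeps its gradient $4$-Lipschitz, and leaves the iterates unchanged. We call this the *coercive correction*.

Second, let $J$ be an orthogonal operator. Then $\frac34I+\frac14J$ is firmly nonexpansive and invertible, so $B=(\frac34I+\frac14J)^{-1}-I$ is bounded and monotone. The bifunction $\Theta(x,y)=\langle Bx,y-x\rangle$ is continuous, monotone, concave in $x$ and affine in $y$. With $\varphi=0$ we have $S_1=\frac34I+\frac14J$ and $\Omega=F(J)$. Scheme (9) is then
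$$x_{n+1}=(1-\omega_n)x_n+\omega_nJx_n-\alpha_ng'(x_n),\qquad\omega_n=\pi_n/4\in[c,\tfrac14],\quad c=\kappa/8. \tag{10}$$

The idea of the main example is that an averaged shift can carry a pulse of width $\sqrt n$ for $n$ steps. The pulse then enters, within about $\sqrt n$ steps, a region where the objective penalizes it. If $\sqrt n\,\alpha_n$ is bounded, the gradient steps are too weak to absorb it on entry. The next lemma makes this precise.

On $\ell^2(\mathbb Z)$ let $(Jy)(i)=y(i-1)$. For $D\ge0$ let $P$ be multiplication by the indicator of $\{i>D\}$. Given numbers $\chi_n\in[0,1]$ and a vector $v$, consider
$$y_1=0,\qquad y_{n+1}=(1-\omega_n)y_n+\omega_nJy_n-\alpha_n\chi_nPy_n+\alpha_nv. \tag{11}$$
Put $t_m=\sum_{k=1}^{m-1}\omega_k$ and $\Lambda_l=\sum_{j=1}^l\alpha_j$.

**Lemma 4.1.** *For each $M_0>0$ there are $c_0,R_0>0$, depending only on $M_0$ and $\kappa$, with the following property. For every integer $l\ge2$ there are a vector $v$ with $\|v\|\le R_0/\Lambda_l$ and a sequence $\zeta_n\to0$ such that, for all $D$ and $\{\chi_n\}$, the solution of (11) satisfies:*

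(i) *$\|y_n\|\le\min\{R_0,\ n\|v\|,\ \zeta_n\}$ for all $n$;*

(ii) *$y_m(i)\ge c_0/\sqrt l$ whenever $l<m\le l^2$, $\ t_m-3l<i\le t_m-2l$, and there is an index $1\le n\le m$ with*
$$\sum_{k=n}^{m-1}\alpha_k\le M_0,\qquad i-D\le t_m-t_n-\sqrt{m-n}. \tag{12}$$

**Proof.** Put $c_0=\frac14e^{-2M_0}$, and choose an integer $L\ge4$ such that
$$\sum_{q=0}^\infty\frac1{4\kappa(L-3+cq)^2}\le c_0. \tag{13}$$
Write $\Lambda=\Lambda_l$, and define
$$w(i)=\frac{(Ll-|i+Ll|)_+}{\Lambda\sqrt l},\qquad v=Jw-w.$$
Thus $v=1/(\Lambda\sqrt l)$ on $(-Ll,0]$, $v=-1/(\Lambda\sqrt l)$ on $(-2Ll,-Ll]$, and $v=0$ elsewhere. Moreover,
$$\|v\|=\sqrt{2L}/\Lambda,\qquad\|w\|\le Ll\sqrt{2L}/\Lambda,\qquad Pw=0.$$
Set $R_0=\sqrt{2L}\,(1+2L/c)$.

**Step 1.** *Proof of (i).* Let $\mathcal L_n^0=(1-\omega_n)I+\omega_nJ$ and $\mathcal L_n=\mathcal L_n^0-\alpha_n\chi_nP$. The matrix of $\mathcal L_n$ is nonnegative and dominated entrywise by that of $\mathcal L_n^0$. So $\|\mathcal L_n\|\le1$, and
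$$\|y_n\|\le\|v\|\sum_{j<n}\alpha_j.$$
This is at most $n\|v\|$, and it is at most $\sqrt{2L}$ when $n\le l$.

The numbers $\tau_n=\alpha_n/\omega_n=4\varepsilon_n/(1-2\varepsilon_n)$ are nonincreasing and tend to zero, and $\tau_l\le\Lambda/(cl)$. Since $\alpha_nv=\tau_n(\mathcal L_n-I)w$, the vectors $u_n=y_n+\tau_nw$ satisfy
$$u_{n+1}=\mathcal L_nu_n-(\tau_n-\tau_{n+1})w.$$
Hence $\|y_n\|\le\|y_l\|+2\tau_l\|w\|\le R_0$ for $n\ge l$.

Furthermore, $|u_n|\le\bar u_n$ coordinatewise, where
$$\bar u_1=\tau_1w,\qquad\bar u_{n+1}=\mathcal L_n^0\bar u_n+(\tau_n-\tau_{n+1})w.$$
The Fourier multiplier of $\mathcal L_n^0$ has squared modulus $1-2\omega_n(1-\omega_n)(1-\cos t)$. By dominated convergence, $\mathcal L_n^0\cdots\mathcal L_j^0w\to0$ for each $j$. As $\sum(\tau_n-\tau_{n+1})<\infty$, it follows that $\bar u_n\to0$. Take $\zeta_n=\|\bar u_n\|+\tau_n\|w\|$.

**Step 2.** *A random walk representation.* Let $\xi_k$ be independent Bernoulli variables with means $\omega_k$, and put
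$$X_j=i-\sum_{k=j}^{m-1}\xi_k,\qquad1\le j\le m.$$
Then $X_j$ is nondecreasing in $j$, has mean $i-t_m+t_j$, and has variance at most $(m-j)/4\le l^2/4$. Define
$$Z_j=\prod_{k=j}^{m-1}\Big(1-\frac{\alpha_k\chi_k}{1-\omega_k}\mathbf 1_{\{\xi_k=0,\ X_k>D\}}\Big).$$
Since $\alpha_k,\omega_k\le1/4$, the $k$th factor lies in $[e^{-2\alpha_k},1]$. Conditioning on $\xi_{j+1},\dots,\xi_{m-1}$ and using (11), we get
$$\mathbb E[Z_{j+1}y_{j+1}(X_{j+1})]=\mathbb E[Z_jy_j(X_j)]+\alpha_j\mathbb E[Z_{j+1}v(X_{j+1})].$$
Therefore
$$y_m(i)=\sum_{j=1}^{m-1}\alpha_j\,\mathbb E[Z_{j+1}v(X_{j+1})]. \tag{14}$$

**Step 3.** *Proof of (ii).* By (12) and Chebyshev's inequality, $X_n\le D$ with probability at least $3/4$. On that event the factors with $k\le n$ equal one, so $Z_j\ge e^{-2M_0}$ for all $j$.

For $j\le l$ the mean of $X_{j+1}$ lies in $(-3l,-l]$. Hence $X_{j+1}\in(-4l,0]$ with probability at least $3/4$. The two events occur together with probability at least $1/2$. So the positive part of $v$ contributes at least $2c_0/\sqrt l$ to (14).

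Now let $ql<j\le(q+1)l$, with $q\ge0$. The event $v(X_{j+1})<0$ requires $X_{j+1}$ to differ from its mean by at least $(L-3+cq)l$. Its probability is at most $\frac14(L-3+cq)^{-2}$. By monotonicity of $\{\varepsilon_j\}$, the sum of the $\alpha_j$ over this block is at most $\Lambda/\kappa$.

By (13), the negative part of $v$ therefore contributes at most $c_0/\sqrt l$ in absolute value. This proves (ii). $\square$

**Theorem 4.1.** *Assume (P1) and $\liminf\sqrt n\,\alpha_n<\infty$. There are admissible data on a separable Hilbert space such that $0$ is the unique solution of OP, while the sequence (4) started at $x_1=0$ has a weak cluster point in $\Gamma\setminus\{0\}$. More precisely:*

(i) *if $n\alpha_n\to\infty$, one can take $\varphi=0$, $T_i=I$ and $\Theta(x,y)=\langle Bx,y-x\rangle$, with $B$ bounded, linear and monotone, and with $\Gamma$ a line;*

(ii) *if $\liminf n\alpha_n<\infty$, one can take data of minimization type.*

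**Proof.** Both constructions use a gliding hump argument. Steps 1–3 prove (i), and Steps 4–5 prove (ii).

**Step 1.** *One pulse.* Choose $M$ such that $\mathcal N=\{n:\sqrt n\,\varepsilon_n\le M\}$ is infinite. Apply Lemma 4.1 with $M_0=10M/c+2$. For $n\in\mathcal N$ put
$$l=\lceil2\sqrt n\,\rceil,\qquad D=t_n,\qquad n'=n+\lceil3l/c\rceil.$$
Let $n''$ be the least integer with $\sum_{k=n'}^{n''-1}\alpha_k\ge1$.

We have $n'-n\le10\sqrt n/c$, and hence $\sum_{k=n}^{n''-1}\alpha_k\le M_0$. Also $\sum_{k=2n}^{4n-1}\alpha_k\ge2\kappa n\varepsilon_{4n}\to\infty$. So for large $n\in\mathcal N$,
$$l<n,\qquad n'\le2n,\qquad n''\le4n\le l^2.$$
If $n'\le m\le n''$, each of the $l$ integers $i\in(t_m-3l,t_m-2l]$ exceeds $D$ and satisfies (12). Thus, for every choice of $\{\chi_k\}$,
$$\|Py_m\|\ge c_0,\qquad n'\le m\le n''. \tag{15}$$

**Step 2.** *Infinitely many pulses.* The vector $v$ belonging to $n$ tends to zero in norm as $n\to\infty$, because $\sum\alpha_j=\infty$. Starting with $N_0=1$, choose alternately large $n_k\in\mathcal N$ and integers $N_k>N_{k-1}$, with $\{n_k\}$ increasing. We require the objects $v^k$, $P_k$, $\zeta^k$ belonging to $n_k$ to satisfy
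$$N_{k-1}\|v^k\|\le2^{-k},\qquad\zeta_n^k\le2^{-k}\quad(n\ge N_k). \tag{16}$$

Let $Y$ be the Hilbert sum of countably many copies of $\ell^2(\mathbb Z)$, and let $H=\mathbb R\oplus Y$. Put $v=(v^k)$ and $P=\bigoplus_kP_k$. In (10), let $J$ be the identity on $\mathbb R$ and the shift on each copy. Then $\Gamma=\mathbb R\times\{0\}$. Define
$$\mathcal C=\{(s,y):\|Py\|\le s\},\qquad g(s,y)=\tfrac12s^2+\operatorname{dist}((s,y),\mathcal C)^2-\langle v,y\rangle.$$
This function is convex, and its gradient is $3$-Lipschitz.

For $s\ge0$, the projection formula for the circular cone shows that the middle term has gradient $(-(\|Py\|-s)_+,\ \chi Py)$. Here $\chi=(1-s/\|Py\|)_+\in[0,1]$, with $\chi=0$ if $Py=0$.

**Step 3.** *The trajectory.* By induction, the iterates $x_n=(s_n,y_n)$ satisfy $s_n\ge0$ and
$$s_{n+1}=(1-\alpha_n)s_n+\alpha_n(\|Py_n\|-s_n)_+,$$
and each block $y_n^k$ obeys a recursion of the form (11).

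By (16) and Lemma 4.1(i), $\|y_n^k\|\le2^{-k}$ unless $N_{k-1}<n<N_k$. Hence $\|y_n\|\le R_0+1$, $s_n\le R_0+1$ and $y_n\rightharpoonup0$. Make the coercive correction with $R=2(R_0+1)$. The data are then admissible. Since $g(s,0)\ge s^2/2$ and $g(0)=0$, the unique solution is $0$.

For $n_k'\le m<n_k''$, inequality (15) gives $s_{m+1}\ge(1-2\alpha_m)s_m+\alpha_mc_0$. Consequently
$$s_{n_k''}\ge\tfrac12c_0(1-e^{-2})\qquad\text{for all }k.$$
So $\{x_n\}$ has a weak cluster point $(s,0)$ with $s>0$.

**Step 4.** *The data for (ii).* Choose $M$ such that $n\varepsilon_n\le M$ for infinitely many $n$. Set $N_0=1$. Given $N_{k-1}$, put $\nu_k=2^{-k}/N_{k-1}$ and choose $n_k\ge2^k$ with
$$n_k\varepsilon_{n_k}\le M,\qquad\nu_k\sum_{j<n_k}\alpha_j\ge2.$$
Put $\rho_k=1/(8n_k)$. The sequence defined by $\zeta_1^k=0$ and $\zeta_{n+1}^k=(1-\kappa\rho_k/2)\zeta_n^k+\alpha_n$ tends to zero. Choose $N_k>N_{k-1}$ such that $\zeta_n^k\le2^{-k}$ for $n\ge N_k$.

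On $H=\mathbb R\oplus\ell^2(\mathbb N)$, writing $y=(y^k)$, define
$$\psi(s,y)=\frac12\sum_k\rho_k\big((y^k-s)_+^2+(y^k)^2\big),\qquad g(s,y)=\frac12s^2+\frac12\sum_k\nu_k(y^k-1)^2.$$
Both functions are convex. The gradient of $g$ is $1$-Lipschitz, and that of $\psi$ has Lipschitz constant at most $3\sum\rho_k\le3/8$.

By Lemma 2.1(ii), $\psi^*-\frac12\|\cdot\|^2$ is strongly convex. Its conjugate $\varphi$ is therefore real-valued, continuous and convex, and has Moreau envelope $\psi$. With this $\varphi$ and $\Theta=0$, we have $S_1=I-\psi'$ and $\Gamma=[0,\infty)\times\{0\}$. The unique minimizer of $g$ on $\Gamma$ is $0$.

**Step 5.** *The trajectory for (ii).* Scheme (9) reads
$$s_{n+1}=(1-\alpha_n)s_n+\pi_n\sum_k\rho_k(y_n^k-s_n)_+,$$
$$y_{n+1}^k=y_n^k-\pi_n\rho_k\big((y_n^k-s_n)_++y_n^k\big)+\alpha_n\nu_k(1-y_n^k).$$
By induction, all coordinates lie in $[0,1]$, and $y_n^k\le\min\{n\nu_k,\zeta_n^k\}$. As in Step 3, this gives $\|x_n\|\le3$ and $y_n\rightharpoonup0$. Make the coercive correction with $R=3$.

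We have $1-y_{n+1}^k\le(1-\alpha_n\nu_k)(1-y_n^k)+2\rho_k$. For $n_k\le n\le2n_k$ this yields $1-y_n^k\le e^{-2}+\frac12$, and so $y_n^k\ge\frac13$.

Let $\bar s_k$ be the maximum of $s_n$ on this range. If $\bar s_k\le\frac16$, summing the recursion for $s_n$ over $n_k\le n<2n_k$ gives
$$\bar s_k\ge s_{2n_k}\ge-M\bar s_k+n_k\cdot\frac\kappa2\cdot\frac{\rho_k}6=-M\bar s_k+\frac\kappa{96}.$$
In either case $\bar s_k\ge\kappa/(96(1+M))$. Again there is a weak cluster point $(s,0)$ with $s>0$. $\square$

Theorems 3.1, 3.3 and 4.1 give the two characterizations stated in the Introduction.

**Corollary 4.1.** *Under (P1) and (P2), the following are equivalent:*

(i) *$\sqrt n\,\alpha_n\to\infty$;*

(ii) *for all admissible data and all $x_1$, every weak cluster point of (4) solves OP;*

(iii) *for all admissible data for which OP has a unique solution, and all $x_1$, the sequence (4) converges weakly to that solution.*

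**Corollary 4.2.** *If only data of minimization type are allowed, Corollary 4.1 holds with (i) replaced by $n\alpha_n\to\infty$.*

Under (P1), the condition $\sum\alpha_n^2<\infty$ implies $n\varepsilon_n^2\to0$. Thus Theorem 4.1 applies to all such square-summable steps.

We next show that the objective estimate of Theorem 3.2 has the right order.

**Theorem 4.2.** *Let the parameters be as in Theorem 3.2. There are $c_2,R>0$ with the following property. For every sufficiently large $m$ there are admissible data with $\bar A=2I$ and unique solution $0$ such that, starting from $x_1=0$,*
$$\|g'(0)\|\le R,\qquad\sup_n\|x_n\|\le R,\qquad g(x_m)-g^*\ge c_2m^{a-1/2}.$$

**Proof.** Apply Lemma 4.1 with $M_0=2/c$ and
$$l=\lceil\sqrt m\,\rceil,\qquad D=t_m-3l,\qquad d=\lceil m^a\rceil,\qquad n=m-\lceil2d/c\rceil.$$
For large $m$ we have $D\ge0$, $d\le l<m$, $n\ge m/2$ and $\sqrt{m-n}\le d$. Moreover $t_m-t_n\ge2d$, and
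$$\sum_{k=n}^{m-1}\alpha_k\le\frac{5m^a}c\cdot\frac14\Big(\frac m2\Big)^{-a}\le M_0.$$
So Lemma 4.1(ii) applies to the $d$ integers in $(D,D+d]$.

On $H=\ell^2(\mathbb Z)$ use scheme (10) with the shift $J$ and $g(y)=\frac12\|Py\|^2-\langle v,y\rangle$. This is (11) with $\chi_k\equiv1$. Make the coercive correction with radius $R_0$. Then $\Gamma=\{0\}$, $g^*=0$, and
$$g(x_m)\ge\frac{c_0^2d}{2l}-R_0\|v\|.$$
The first term is at least $\frac14c_0^2m^{a-1/2}$. On the other hand,
$$\|g'(0)\|=\|v\|=O(l^{a-1})=O(m^{(a-1)/2})=o(m^{a-1/2}).$$
The assertion follows with $R=R_0$ and $c_2=c_0^2/8$. $\square$

**Remark 4.1.** Weak convergence in Theorem 3.1 cannot be replaced by norm convergence. Choose widths $l_k\to\infty$ satisfying (16). On $Y$, use the blockwise shift and $g(y)=-\langle v,y\rangle$, with the coercive correction. Then $\Gamma=\{0\}$, and each block obeys (11) with $\chi_n\equiv0$, so $D$ is immaterial. Lemma 4.1(ii) with $n=m=l_k^2$ and $D=t_m$ gives $\|x_m\|\ge c_0$ for every $k$.

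Finally, uniqueness cannot be dropped from the last assertion of Theorem 3.1. A diagonal argument of the usual resisting-oracle kind shows that this is so for every method that reads the constraints one after another.

**Proposition 4.1.** *On $\mathbb R^2$ let $g(x)=t+\frac12(\|x\|-2)_+^2$ for $x=(s,t)$, and let $\Theta=0$ and $\varphi=0$. Consider any deterministic method whose $n$th iterate depends only on $T_1,\dots,T_n$. There are metric projections $T_i$ onto decreasing nonempty compact convex sets for which the iterates do not converge to a solution of OP. In particular, under the hypotheses of Theorem 3.1 the sequence (4) may diverge when the solution is not unique.*

**Proof.** The sets
$$C_k=\{(s,t):|s|\le1,\ -4^{-k}(2+(-1)^ks)\le t\le1\},\qquad k\ge1,$$
decrease. The unique minimizer of $g$ on $C_k$ has first coordinate $(-1)^k$.

Suppose the method always converges to a solution. Put $n_0=0$. Having fixed $T_i$ for $i\le n_{k-1}$, provisionally let all later $T_i$ equal $P_{C_k}$. Then $(-1)^ks_{n_k}>\frac12$ for some $n_k>n_{k-1}$. Fix $T_i=P_{C_k}$ for $n_{k-1}<i\le n_k$, and continue.

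Later choices do not affect $x_{n_k}$. For the resulting family, $(-1)^ks_{n_k}>\frac12$ for every $k$, which contradicts convergence. The last assertion follows because, by Theorem 3.1, any limit of (4) would solve OP. $\square$
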